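# MIMO Z-Interference Channels: A Converse to the Strong and Noisy Interference Conditions

Claude

*Autonomous unpublished manuscript*

*Abstract*—Fix the two channel matrices of the interfering transmitter in a multiple-input multiple-output Gaussian Z-interference channel, and let the interfered receiver have at least two antennas. It is shown that Gaussian Han–Kobayashi coding achieves the sum-rate capacity, for every choice of the remaining matrix and of the covariance constraints, if and only if the interference is aligned strong or aligned noisy. The same equivalence holds for Han–Kobayashi coding with arbitrary inputs over blocks of bounded length. If the interfered receiver has one antenna and both conditions fail, these schemes miss part of the capacity region for some direct gain and covariance constraints. The counterexamples depend on the bound on the block length.

## I. INTRODUCTION

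Gaussian codebooks achieve the sum-rate capacity of every scalar Gaussian Z-interference channel (ZIC): strong interference is decoded, and weak interference is treated as noise [2]–[4]. Shang, Chen, Kramer and Poor [1] extended both results to the multiple-input multiple-output (MIMO) ZIC

$$\boldsymbol y_1=\mathbf H_1\boldsymbol x_1+\mathbf F\boldsymbol x_2+\boldsymbol z_1,\qquad \boldsymbol y_2=\mathbf H_2\boldsymbol x_2+\boldsymbol z_2. \tag{1}$$

Here $\boldsymbol z_i\sim\mathcal{CN}(\mathbf 0,\mathbf I)$, and user $i$ has $t_i$ transmit and $r_i$ receive antennas. Their conditions are $\mathbf H_2=\mathbf{AF}$ (*aligned strong*) and $\mathbf F=\mathbf A^\dagger\mathbf H_2$ (*aligned noisy*) for a contraction $\mathbf A$. Equivalently,

$$\mathbf D=\mathbf H_2^\dagger\mathbf H_2-\mathbf F^\dagger\mathbf F$$

is negative or positive semidefinite. These cases exhaust the scalar channels, but a matrix $\mathbf D$ can be indefinite. Further sufficient conditions, which involve $\mathbf H_1$ and the powers, appear in [1], [5], [6]. They leave open whether rate splitting achieves the sum-rate capacity in general.

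Several negative results are known for related problems. The Han–Kobayashi (HK) region is suboptimal for some discrete channels [7]. Non-Gaussian inputs can help at fixed powers [8], [9], but the ZIC examples of [9] do not show a gain once power control is allowed. Wydaeghe [10] gave a two-sided channel on which a non-Gaussian HK scheme beats Gaussian HK with power control. In this paper we show that *every* indefinite $\mathbf D$ gives one-sided counterexamples, both to Gaussian signaling and to HK coding with arbitrary inputs and a given block length.

Unless stated otherwise, we use the expected block covariance constraint of [1]: the time average of $E[\boldsymbol x_i\boldsymbol x_i^\dagger]$ is at most $\bar{\mathbf S}_i$. Let $X_i,Y_i$ be blocks of $\ell$ channel uses. For any law $p(q)p(x_1|q)p(u,x_2|q)$ that meets the constraints on average, the HK region [2], [11] reduces for a ZIC to

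$$\begin{aligned}\ell R_1&\le I(X_1;Y_1|U,Q),\qquad \ell R_2\le I(X_2;Y_2|Q),\\ \ell(R_1+R_2)&\le I(X_1,U;Y_1|Q)+I(X_2;Y_2|U,Q).\end{aligned}\tag{2}$$

We compare the capacity region with two closed unions of these regions:

- $\mathcal H_N$ allows all input laws and all $\ell\le N$.
- $\mathcal G$ allows all $\ell$ and all $(U,X_2)$, but requires $X_1$ to be Gaussian given $Q$.

Thus $\mathcal G$ includes Gaussian HK coding with power control, improper signals and symbol extension. The largest sum rates in these regions are $C_N$ and $C_G$, and $C$ is the sum-rate capacity.

Section II states the results and Section III proves them. Section IV gives examples, and Section V concludes.

## II. MAIN RESULTS

*Theorem 1:* Let $r_1\ge2$, and let $\mathbf F$ and $\mathbf H_2$ be arbitrary. The following are equivalent.

(a) $\mathbf D\preceq\mathbf 0$ or $\mathbf D\succeq\mathbf 0$.

(b) $C=C_G$ for every $\mathbf H_1$ and all covariance constraints.

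(c) There is an $N$ such that $C=C_N$ for every $\mathbf H_1$ and all covariance constraints.

If (a) holds, one can take $N=1$. If (a) fails, then for every $N$ there are a single-column $\mathbf H_1$ and covariance constraints for which $C>\max\{C_G,C_N\}$.

Remark 1: The implications from (a) are Theorems 2 and 3 of [1]. The converse is the new part, and it needs no rank or invertibility assumption. For $r_1\ge2$, no weaker condition on $(\mathbf F,\mathbf H_2)$ alone can guarantee that these schemes are sum-rate optimal.

*Theorem 2:* Let $r_1=1$ and let $\mathbf D$ be indefinite. For every $N$ there are a scalar $\mathbf H_1$ and covariance constraints for which the maximum of $R_1+2R_2$ over the capacity region exceeds its maximum over $\mathcal G\cup\mathcal H_N$.

Remark 2: Theorems 1 and 2 together give counterexamples for the capacity region for every indefinite $\mathbf D$. Two antennas at transmitter 2 and one at each other terminal suffice.

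The failure also occurs under the usual power constraints.

*Theorem 3:* For every $N$ there is a ZIC with $t_1=r_2=1$ and $t_2=r_1=2$ for which $C>\max\{C_G,C_N\}$ under expected block power constraints. The same holds under expected per-antenna block power constraints.

Remark 3: In our construction, user 1 takes $n^2$ random vectors of length $n$ as its input alphabet. User 2 knows this alphabet and suppresses the tails of its private signal along those $n^2$ directions. This costs very little, but it lets receiver 1 distinguish the vectors once the common signal is removed. Gaussian inputs and short blocks can obtain the same gain only by losing more output entropy.

## III. PROOFS OF THE MAIN RESULTS

Logarithms are natural, and $\|\cdot\|$ is the Frobenius norm. The symbol $Z$, with or without a subscript $a,b,c,d$, denotes standard Gaussian noise in $\mathbb R^m$. Asymptotic notation refers to a parameter $n\to\infty$. We write $\tilde O(x)$ for $O(x\log^Kn)$ with some constant $K$, and put $\lambda=(\log n)/n$.

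### A. Preliminaries

For a vector $W\in\mathbb R^m$ with density $p$, let $\xi=-\nabla\log p(W)$ be its score. Let $\mathbf M=-\nabla^2\log p(W)$ and $\mathbf J=E\xi\xi^T$. Integration by parts gives $E[\xi\cdot\phi(W)]=E\operatorname{div}\phi(W)$ and $\mathbf J=E\mathbf M$. Every density to which we apply the following standard facts is either Gaussian-smoothed or strongly log-concave with Lipschitz score.

*Lemma 1:* [12], [13]

(a) Let $W_t$ be $W$ plus an independent Brownian motion at time $t$, and let $J_t=E|\xi_t|^2$. Then
$$\tfrac{d}{dt}h(W_t)=\tfrac12J_t,\qquad \tfrac{d}{dt}J_t=-E\|\mathbf M_t\|^2,\qquad \mathbf J_t\preceq\mathbf I/t.$$
For $t<u$, we have $E[\xi_t|W_u]=\xi_u$ and $E[W_u-W_t|W_u]=(u-t)\xi_u$.

(b) $h(W+Z)-h(W)\le\frac m2\log(1+\operatorname{tr}\mathbf J/m)$. For an independent Gaussian $V$ with covariance $\boldsymbol\Sigma$, we have $I(V;V+W)\le\frac12\operatorname{tr}(\boldsymbol\Sigma\mathbf J)$.

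(c) If $\mathbf M\succeq\mathbf I$, then $\operatorname{Var}\phi(W)\le E|\nabla\phi(W)|^2$. If $p$ is also even, then $\Pr(|x\cdot W|>t)\le2e^{-t^2/(2|x|^2)}$.

*Lemma 2:* [14] Let $Y$ and $Y'$ be the outputs of $m$ uses of real Gaussian channels with matrices $\mathbf H$ and $\mathbf F$ and unit noise. Suppose their input $X$ has time-averaged second-moment matrix $\mathbf S$, and $(X,T)$ is independent of the noise. Then
$$I(X;Y|T)-I(X;Y'|T)\le\frac m2\max_{\mathbf 0\preceq\mathbf K\preceq\mathbf S}\log\frac{\det(\mathbf I+\mathbf{HKH}^T)}{\det(\mathbf I+\mathbf{FKF}^T)}.$$

Indeed, after division by $m$, the left side is an achievable secrecy rate when positive, and the right side is the secrecy capacity.

The next lemma extends Lemma 1(b) to non-Gaussian inputs, with constants that depend on the dimension.

*Lemma 3:* Let $V,W\in\mathbb R^m$ be independent with finite second moments, where $W$ contains an independent summand $Z$. Let $\boldsymbol\Sigma=\operatorname{Cov}V$, let $V'$ be an independent copy of $V$, and put $x=|V-V'|^2(E|\xi|^4)^{1/2}$. For $t\ge1$,
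$$I(V;V+W)\le0.525\operatorname{tr}(\boldsymbol\Sigma\mathbf J)+K_mt\,E\min\{x^2,x,1\}+K_m(1+E|V|^2)e^{-t/(m+1)}.$$

*Proof:* Let $p$ and $q$ be the densities of $W$ and $V+W$, and let $r=p(y-V)/q(y)$. The mutual information is $\int q(y)E[r\log r-r+1]\,dy$. For an absolute constant $K$,
$$r\log r-r+1\le2.1(\sqrt r-1)^2+Kt(r^{1/4}-1)^4+r(\log r-t)_+. \tag{3}$$
Near $r=1$ this follows from Taylor's theorem. Elsewhere it holds because $(r^{1/4}-1)^4/(1+r)$ is bounded below.

Fix $y$. Put $a=p(y-V)^{1/4}$, $a'=p(y-V')^{1/4}$ and $a_0=q(y)^{1/4}=(Ea^4)^{1/4}$. Minkowski's inequality gives $E(a-a_0)^4\le E(a-a')^4$.

Let $b=E(a^2-a_0^2)^2=2a_0^2(a_0^2-Ea^2)$. Then $b=\operatorname{Var}(a^2)+b^2/(4a_0^4)$, and Cauchy–Schwarz gives $b^2\le16a_0^4E(a-a_0)^4$. Hence
$$b\le\tfrac12E(a^2-a'^2)^2+4E(a-a')^4.$$
Integrating the gradients of $p^{1/2}$ and $p^{1/4}$ along a segment gives
$$\int(a^2-a'^2)^2dy\le\tfrac14(V-V')^T\mathbf J(V-V')\le x,\qquad\int(a-a')^4dy\le x^2.$$
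Also $(a-a')^4\le(a^2-a'^2)^2\le a^4+a'^4$. These bounds handle the first two terms of (3).

For the last term, let $\alpha=1/(m+1)$ and use $r(\log r-t)_+\le\alpha^{-1}e^{-\alpha t}r^{1+\alpha}$. By data processing, $\int qEr^{1+\alpha}$ can only increase when $W$ is replaced by $Z$. It is then at most $\int q_0^{1-\alpha}$, where $q_0$ is the density of $V+Z$. Hölder's inequality with weight $1+|y|^2$ bounds this by $K_m(1+E|V|^2)$. ∎

The last lemma constructs the signals.

*Lemma 4:* Let $m=2n$. Let $Q$ be a list of $n^2$ independent $\mathcal N(\mathbf 0,\mathbf I_m)$ vectors, and let $V$ be uniform on the list. There is a vector $W_0$, independent of $V$ given $Q$, whose conditional density is even, has Lipschitz score $\xi_0$, and satisfies $\mathbf M_0\succeq\mathbf I$, such that:

(a) $E\|\mathbf M_0-\mathbf I\|^2=\tilde O(\sqrt n)$. In particular, $j_0=E\operatorname{tr}\mathbf M_0/m$ tends to $1$.

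(b) If $\alpha^2=(1.6+o(1))\lambda$ and $\beta^2=\tilde O(1/n)$, then
$$I(V;\alpha V+W_0+\beta Z|Q)\ge(2-o(1))\log n.$$

(c) Let $a^2=O(1/n)$. Given $Q$, the laws of $aV+Z$ and $a\xi_0+Z$ have expected relative entropy $\tilde O(n^{-3/2})$ from $\mathcal N(\mathbf 0,(1+a^2)\mathbf I)$ and $\mathcal N(\mathbf 0,(1+a^2j_0)\mathbf I)$, respectively.

*Proof:* Let $u_i$ be the normalized vectors of the list. Give $W_0$ the density proportional to
$$\exp\Big(-\frac{|w|^2}2-\frac{\log n}2\sum_i\big(|u_i\cdot w|-\sqrt{3\log n}\big)_+^2\Big).$$

(a) Let $\mathcal E_i$ be the event $|u_i\cdot W_0|>\sqrt{3\log n}$. Then $\mathbf M_0-\mathbf I=(\log n)\sum_i1_{\mathcal E_i}u_iu_i^T$. For $i\ne l$ put $\rho=|u_i\cdot u_l|$. Lemma 1(c), applied to $u_i$ and $u_i\pm u_l$, gives
$$\Pr(\mathcal E_i|Q)\le2n^{-3/2},\qquad\Pr(\mathcal E_i\cap\mathcal E_l|Q)\le4n^{-3+3\rho}.$$
Since $\sqrt m\rho$ is subgaussian, $E[\rho^2n^{3\rho}]=O(1/n)$. Summing over $i$ and $l$ gives $E\|\mathbf M_0-\mathbf I\|^2\le(2\sqrt n+O(1))\log^2n$.

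(b) If the $i$th penalty is deleted from the density, $\mathcal E_i$ still has probability at most $1/2$. Restoring the penalty shows that
$$\Pr\big(|u_i\cdot W_0|>\sqrt{3.05\log n}\big)\le2e^{-\eta\log^2n}$$
for a constant $\eta>0$.

Take $\alpha>0$ and project the observation onto each $u_i$. For the transmitted index, the projection is $(1+o(1))\sqrt{3.2\log n}$ in probability. For any other index, $u_i\cdot(\alpha V+\beta Z)$ is Gaussian with variance $\tilde O(1/n)$. By a union bound, the threshold $\sqrt{3.1\log n}$ identifies the index with probability tending to one. Fano's inequality proves (b).

(c) The usual soft-covering calculation gives expected $\chi^2$-divergence $((1+a^2)^m-1)/n^2=O(n^{-2})$ for $aV+Z$.

For $Y=a\xi_0+Z$ we use the Stein-kernel argument of [15]. Given $Q$, integration by parts in $W_0$ and $Z$ yields
$$E[Y\cdot\phi(Y)]=(1+a^2j_0)E\operatorname{div}\phi(Y)+a^2E[(\mathbf M_0-j_0\mathbf I)Z\cdot\phi(Y)].$$
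Thus $Y-(1+a^2j_0)\xi_Y=a^2E[(\mathbf M_0-j_0\mathbf I)Z|Y]$. The expected relative Fisher information is therefore at most $a^4E\|\mathbf M_0-j_0\mathbf I\|^2=\tilde O(n^{-3/2})$. The Gaussian logarithmic Sobolev inequality completes the proof. ∎

### B. Proof of Theorem 1

If (a) holds, then by [1, Theorems 2 and 3] the sum-rate capacity is attained in (2) with $\ell=1$, Gaussian inputs, and $U=X_2$ or $U$ constant. Assume from now on that $\mathbf D$ is indefinite. Steps 1–4 also cover $r_1=1$, for use in Theorem 2.

**Step 1: Reduction to two streams.**

Choose eigenvectors $\boldsymbol e_\pm$ of $\mathbf D$ with $\boldsymbol e_\pm^\dagger\mathbf D\boldsymbol e_\pm=\pm1$. For small $t\ge0$, let $\boldsymbol v$ be $(1+t)\boldsymbol e_++\boldsymbol e_-$, scaled so that $|\mathbf F\boldsymbol v|=1$. This scaling is possible: at $t=0$ we have $\boldsymbol v^\dagger\mathbf D\boldsymbol v=0$ and $\mathbf D\boldsymbol v\ne\mathbf 0$, which excludes $\mathbf F\boldsymbol v=\mathbf 0$. Write $|\mathbf H_2\boldsymbol v|^2=1/(1-\Delta)$. As $t\downarrow0$, $\Delta$ takes every small positive value.

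Let $\boldsymbol v'$ be $\boldsymbol e_+$ minus the multiple of $\boldsymbol v$ that makes $\mathbf F\boldsymbol v'\perp\mathbf F\boldsymbol v$. Then $(\mathbf H_2\boldsymbol v)^\dagger\mathbf H_2\boldsymbol v'=\boldsymbol v^\dagger\mathbf D\boldsymbol v'$ has a nonzero limit at $t=0$. We can therefore rescale $\boldsymbol v'$ by a bounded factor so that $\mathbf H_2(\boldsymbol v'-\boldsymbol v)\perp\mathbf H_2\boldsymbol v$. The numbers $f=|\mathbf F\boldsymbol v'|$ and $g=|\mathbf H_2(\boldsymbol v'-\boldsymbol v)|$ stay bounded as $\Delta\to0$.

Set $\Delta=(\log n)^{-2}$ and $L=8\Delta/9$. For $\theta\in[1.7\lambda,1.9\lambda]$ define
$$c=1+(1-\Delta)g^2-(1+\theta)f^2,\quad j=\frac{\theta(1+c\theta)}{\Delta+\theta},\quad k=\frac\theta j,\quad s=\frac{\theta^2}j. \tag{4}$$
Then
$$j=(1+o(1))\theta/\Delta,\qquad k=\Delta+\tilde O(1/n),\qquad s=\Delta\theta+\tilde O(n^{-2})=o(1/n).$$
The remaining parameters depend on $r_1$:

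- If $r_1\ge2$, take $\varepsilon=n^{-1/2}$ and $S\in[n^4/2,2n^4]$.
- If $r_1=1$, take $\varepsilon=0$ and $S=nL-1$. In this case $f=0$.

For $r_1\ge2$, choose a unit vector $\boldsymbol e\perp\mathbf F\boldsymbol v$ with $\mathbf F\boldsymbol v'=f\boldsymbol e$. Put
$$\mathbf H_1=\sqrt L\,\mathbf F\boldsymbol v+\varepsilon\boldsymbol e,\qquad\bar{\mathbf S}_1=1,\qquad\bar{\mathbf S}_2=[\boldsymbol v\ \boldsymbol v']\begin{bmatrix}S&k\\k&s\end{bmatrix}[\boldsymbol v\ \boldsymbol v']^\dagger.$$
The middle matrix is positive definite for large $n$, since $jS\to\infty$.

The constraint confines $\boldsymbol x_2$ to the span of $\boldsymbol v$ and $\boldsymbol v'$. Call its coordinates $A$ and $B$, and call user 1's input $V$. Identify blocks of $\ell$ complex symbols, multiplied by $\sqrt2$, with vectors in $\mathbb R^m$, where $m=2\ell$. After rotating and scaling the outputs, the channel is
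$$\begin{aligned}Y_a&=A+\sqrt LV+Z_a,&Y_b&=fB+\varepsilon V+Z_b,\\Y_c&=A+B+\sqrt{1-\Delta}\,Z_c,&Y_d&=gB+Z_d.\end{aligned}\tag{5}$$
Receiver 1 sees $(Y_a,Y_b)$ and receiver 2 sees $(Y_c,Y_d)$. A missing antenna is represented by pure noise. The constraints imply
$$E|V|^2\le m,\qquad E|A|^2\le mS,\qquad E|B|^2\le ms. \tag{6}$$
When $r_1\ge2$, our upper bounds use only (6).

**Step 2: An upper bound on the sum rate.**

Put $T=(U,Q)$, $Y_a'=A+Z_a$, $Y_b'=fB+Z_b$, and
$$\omega=h(Y_c,Y_d|T)-h(Y_a',Y_b'|T).$$
The last bound in (2) equals
$$h(Y_a,Y_b|Q)-h(Z_a,Z_b)+\omega-\ell\log(1-\Delta). \tag{7}$$

By Lemma 2, $\omega\le\ell\,\Omega(s)$. Here $\Omega(s)$ is the supremum of $\log(P_2/P_1)$ over $\mathbf K=\left[\begin{smallmatrix}x&z\\z&y\end{smallmatrix}\right]\succeq\mathbf 0$ with $y\le s$, where
$$P_2=x+2z+y+(1-\Delta)(1+g^2y)+g^2\det\mathbf K,\qquad P_1=x+1+f^2y+f^2\det\mathbf K.$$
For $y>0$, substitute $x=(z^2+\det\mathbf K)/y$. Since $\theta/s\ge g^2$ for large $n$,
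$$P_2-(1+\theta)P_1\le2z-\frac{\theta z^2}y+cy-\Delta-\theta\le y\Big(\frac1\theta+c\Big)-\Delta-\theta\le0.$$
The case $y=0$ is immediate. Equality holds at $(x,z,y)=(1/j,k,s)$. Therefore
$$\Omega(s)=\log(1+\theta)=\log\frac{(1+\theta)^2+(1-\Delta)j(1+g^2s)}{1+j+f^2sj}. \tag{8}$$

Let
$$v_a=1+L+S,\qquad v_b=1+f^2s+\varepsilon^2,\qquad v_c=S+2k+s+1-\Delta.$$
For $i\in\{a,b,c\}$, let $D_i=D_i(Q)$ be the relative entropy of the centered conditional law of $Y_i$ from $\mathcal N(\mathbf 0,v_i\mathbf I)$. By (6), (7) and subadditivity of entropy,
$$\ell(R_1+R_2)\le\ell\bar R-ED_a-ED_b-(\ell\,\Omega(s)-\omega),\qquad\bar R=\log\frac{v_av_b}{1-\Delta}+\Omega(s). \tag{9}$$

The single-user capacity $\bar R_2$ of user 2 satisfies
$$\bar R_2=\log\frac{v_a}{1-\Delta}+O(1/n),\qquad\text{so}\qquad\bar R-\bar R_2=\theta+o(\lambda). \tag{10}$$
This follows from $v_c/v_a=1+O(1/n)$ and $s=o(1/n)$. For $r_1\ge2$ it also holds under (6) alone, because $S$ is of order $n^4$.

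**Step 3: Achievability.**

Take $\theta=1.8\lambda$ and $\ell=n$. We show that (2) contains a pair with
$$R_1+R_2\ge\bar R-\tilde O(n^{-5/2}),\qquad R_2\ge\bar R_2-\tilde O(n^{-5/2}). \tag{11}$$

Use $Q,V,W_0$ from Lemma 4. Let $A\sim\mathcal N(\mathbf 0,S\mathbf I)$ be independent of them, and put
$$W=\sqrt{\frac{j_0}{j-1/S}}\,W_0,\qquad U=A-W.$$
Given $T=(U,Q)$, the vector $A$ has score $\xi=A/S+\xi_W$ and Hessian $\mathbf M=\mathbf I/S+\mathbf M_W\succeq\mathbf 0$. By Lemma 4(a),
$$E|\xi|^2=E\operatorname{tr}\mathbf M=mj,\qquad E\|\mathbf M-j\mathbf I\|^2=m\tilde O(n^{-5/2}). \tag{12}$$
Set $B=k\xi$. The covariance constraints then hold with equality.

*Output entropies.* Each receiver observes $G+\boldsymbol a\otimes V+\boldsymbol b\otimes\xi_0$. The vector $G$ collects $A$ and the noise, and is Gaussian with covariance $\boldsymbol\Sigma_0\otimes\mathbf I$. By (5), both $\boldsymbol a^T\boldsymbol\Sigma_0^{-1}\boldsymbol a$ and $\boldsymbol b^T\boldsymbol\Sigma_0^{-1}\boldsymbol b$ are $O(1/n)$.

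Split $G$ into two independent halves and apply Lemma 4(c) to each signal with its half. By data processing, each output entropy given $Q$ is within $\tilde O(n^{-3/2})$ of its value for i.i.d. Gaussian inputs of full covariance. Hence
$$\begin{aligned}I(X_2;Y_2|Q)&\ge n\bar R_2-\tilde O(n^{-3/2}),\\h(Y_a,Y_b|Q)-h(Z_a,Z_b)&\ge n\log(v_av_b)-\tilde O(n^{-3/2}).\end{aligned}\tag{13}$$
In the second line, the correlation of $Y_a$ and $Y_b$ costs $O(n/S)$ if $r_1\ge2$, and nothing if $r_1=1$.

*The term $\omega$.* Put $a=\sqrt{1-\Delta}$, $b=a/(1+\theta)$ and $\zeta=Z_c-b\xi+bg\theta Z_d$. Given $T$, the map $(A,Z_c,Z_d)\mapsto(A,\zeta,Y_d)$ preserves volume. Moreover,
$$Y_c=A+\gamma\xi+a\zeta-abg\theta Y_d,\qquad\gamma=k+ab(1+g^2s).$$
The map $A\mapsto A+\gamma\xi$ is a bi-Lipschitz bijection. Therefore
$$h(Y_c,Y_d,\zeta|T)=h(A|T)+2h(Z)+E\log\det(\mathbf I+\gamma\mathbf M).$$
By Taylor's theorem and (12), the last term is at least $m\log(1+\gamma j)-\tilde O(n^{-3/2})$. Also $h(\zeta|T)\le h(Z)+n\log(1+b^2j(1+g^2s))$. Subtracting and simplifying gives
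$$h(Y_c,Y_d|T)\ge h(A|T)+h(Z)+n\log\big[(1+\theta)^2+(1-\Delta)j(1+g^2s)\big]-\tilde O(n^{-3/2}).$$

Given $(Y_a',T)$, the Hessian of $A$ is $\mathbf M+\mathbf I\succeq\mathbf I$. By Lemma 1(c), the mean square error in estimating $\xi$ from $(Y_a',T)$ is at most $E\|\mathbf M\|^2$. With Lemma 1(b), this gives
$$\begin{aligned}h(Y_a',Y_b'|T)&\le h(A|T)+h(Z)+n\log(1+j)+\tfrac12f^2k^2E\|\mathbf M\|^2\\&\le h(A|T)+h(Z)+n\log(1+j+f^2sj)+\tilde O(n^{-3/2}).\end{aligned}$$
By (8), $\omega\ge n\Omega(s)-\tilde O(n^{-3/2})$.

In view of (7) and (13), the last two constraints in (2) admit a pair satisfying (11). By (10), this pair has $R_1=(1.8+o(1))\lambda$. Finally, $Y_a-U=\sqrt LV+W+Z_a$ and $L(j-1/S)/j_0=(1.6+o(1))\lambda$. Lemma 4(b) shows that the first constraint in (2) allows $R_1$ up to $(2-o(1))\lambda$. This proves (11).

**Step 4: A nearly optimal private signal is smooth.**

Consider any $\ell$, any admissible input law, and a pair in (2) with
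$$R_1+R_2\ge\bar R-n^{-9/4}. \tag{14}$$
The estimates in this step are uniform in $\ell$, in the input law, and in the allowed $\theta$ and $S$. By (8)–(10),
$$R_1\ge(1-o(1))\theta,\qquad ED_a,\ ED_b\le\ell n^{-9/4},\qquad\mathcal D:=\frac{E|B|^2}\Delta-2\omega\le m\tilde O(n^{-2}). \tag{15}$$

Let $T'=(T,Y_b')$. Let $W_t$ be $A$ plus an independent Brownian motion, with $W_1=Y_a'$. Scores and Hessians are now conditional on $T'$. Put
$$J_t=E|\xi_t|^2,\quad B_t=E[B|W_t,T'],\quad e_t=E|B-B_t|^2,\quad\eta_t=B_t-\Delta\xi_t.$$

Fix $w\in[0,\Delta]$, and let $u=1+w$ and $\delta=\Delta+w$. We use a correlated-noise bound of the kind used in [1], [16]. Without changing $\omega$, we may take
$$Y_c=W_{1-\Delta}+B,\qquad\tilde Z=W_u-W_{1-\Delta},\qquad Z_d=-g\tilde Z+Z_0,$$
where $Z_0\sim\mathcal N(\mathbf 0,(1-g^2\delta)\mathbf I)$ is independent. Then $Y_c-W_u=B-\tilde Z$ and $Y_d=g(B-\tilde Z)+Z_0$. Consequently,
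$$\begin{aligned}h(Y_c,Y_d|W_u,T')&=h(B-\tilde Z|W_u,T')+h(Z_0),\\h(W_u,Y_b'|Y_c,Y_d,T)&\ge h(\tilde Z|Z_d)+h(Z_b)=h(\tilde Z)+h(Z_0).\end{aligned}$$
The inequality follows by also conditioning on $(A,B)$. Subtracting, and using the maximum-entropy bound and Lemma 1(a), we obtain
$$h(Y_c,Y_d|T)-h(W_u,Y_b'|T)\le\frac{E|B|^2-E|B_u-\delta\xi_u|^2}{2\delta}.$$
The left side equals $\omega-\frac12\int_1^uJ_t\,dt$. Expanding the square gives
$$\frac{w\,e_u}{\Delta\delta}+\frac{E|\eta_u|^2}\Delta\le\mathcal D+\int_1^u(J_t-J_u)\,dt. \tag{16}$$

Taking $w=0$ and using $\Delta\xi_1=B_1-\eta_1$, we find
$$E|\eta_1|^2\le\Delta\mathcal D,\qquad J_1\le(1+o(1))mj. \tag{17}$$

The processes $\xi_t$, $B_t$ and $\eta_t$ are reverse martingales. For $w>0$ and $1\le t\le u$, it follows that
$$\Delta^2(J_t-J_u)=E|(B_t-B_u)-(\eta_t-\eta_u)|^2\le\Big(1+\frac w\Delta\Big)(e_u-e_t)+\Big(1+\frac\Delta w\Big)\Delta\mathcal D. \tag{18}$$
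Put $\Gamma(w)=\int_1^{1+w}e_t\,dt$. Substituting (18) in (16) gives
$$\Gamma(w)\le3\Delta^2\mathcal D+we_u\Big[1-\Big(1+\frac w\Delta\Big)^{-2}\Big]\le3\Delta^2\mathcal D+\frac{2w^2}\Delta\Gamma'(w).$$
Thus $(\Gamma(w)-3\Delta^2\mathcal D)e^{\Delta/(2w)}$ is nondecreasing on $(0,\Delta]$.

Let $w_0=\Delta/(4\log n)$. Since $\Gamma(\Delta)\le\Delta ms$, we obtain $\Gamma(2w_0)=m\tilde O(n^{-2})$. Since $e_t$ is nondecreasing, $e_{1+w_0}=m\tilde O(n^{-2})$. By (18), the same estimate holds for $J_1-J_{1+w_0}$. Lemma 1(a) now provides a $u\in[1,1+w_0]$ with
$$E\|\mathbf M_u\|^2=m\tilde O(n^{-2}). \tag{19}$$

Fix this $u$. Define $\boldsymbol\Sigma_Q=\operatorname{Cov}(V|Q)$ and $\mathbf J_Q=E[\xi_u\xi_u^T|Q]=E[\mathbf M_u|Q]$. Then
$$\mathbf J_Q\preceq\mathbf I,\qquad E\operatorname{tr}\mathbf J_Q\le(1+o(1))mj,\qquad E\operatorname{tr}\mathbf J_Q^2=m\tilde O(n^{-2}). \tag{20}$$

We record two consequences. First, suppose $ED_i\le\ell n^{-9/4}$, and write $\operatorname{Cov}(Y_i|Q)=v_i(\mathbf I+\mathbf E_i)$. Each eigenvalue $x$ of $\mathbf E_i$ contributes at least $\frac12(x-\log(1+x))\ge\frac18\min\{x^2,|x|\}$ to $D_i$. Use Cauchy–Schwarz for $|x|\le1$, and $\mathbf J_Q\preceq\mathbf I$ for $x>1$. With $|\mathbf E_i|=(\mathbf E_i^2)^{1/2}$, this gives
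$$E\operatorname{tr}(\mathbf J_Q|\mathbf E_i|)=m\tilde O(n^{-17/8}). \tag{21}$$

Second, $I(V;Y_b|T)\le\ell\varepsilon^2$ and $I(Y_a;Y_b'|T)\le\ell f^2s$. Therefore
$$\begin{aligned}\ell R_1&\le I(V;Y_b|T)+h(Y_a|T)-h(W_1|T')\\&\le\ell(\varepsilon^2+f^2s)+h(\sqrt LV+W_1|T')-h(W_1|T')\\&\le I(V;\sqrt LV+W_u|T')+\ell\,o(\lambda).\end{aligned}\tag{22}$$
The last line uses $h(W_u|T')-h(W_1|T')\le w_0J_1/2=\ell\,o(\lambda)$. Note that $V$ is independent of $(W_u,T')$ given $Q$.

**Step 5: The restricted schemes cannot satisfy (14).**

Let $r_1\ge2$. We first extract two properties of $V$ from the bound on $ED_b$.

We have $\boldsymbol\Sigma_Q/n\preceq(v_b-1)\mathbf I+v_b\mathbf E_b$ and $n(v_b-1)\to1$. By (20) and (21), uniformly in $\ell$,
$$E\operatorname{tr}(\boldsymbol\Sigma_Q\mathbf J_Q)\le(1+o(1))mj. \tag{23}$$

Let $(V',B')$ be a conditionally independent copy of $(V,B)$ given $Q$, and put $\Xi=(V-V')/\sqrt n+f(B-B')$. Apply Pinsker's inequality to the characteristic function of $Y_b$. For $|y|\le2$,
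$$E[\cos(y\cdot\Xi)|Q]=e^{-\kappa|y|^2}+O(\tau_Q),\qquad\kappa=O(1/n),\quad E\tau_Q^2=O(mn^{-9/4}). \tag{24}$$
Here $\kappa=v_b-1$ and $\tau_Q=\sqrt{D_b}$.

*Gaussian inputs.* If $V$ is Gaussian given $Q$, then Lemma 1(b), (22) and (23) give
$$R_1\le(1+o(1))Lj=(8/9+o(1))\theta.$$
This contradicts (15) for large $n$, uniformly in $\ell$.

*Arbitrary inputs with $\ell\le N$.* Constants may now depend on $N$. Integration by parts gives
$$E|\xi_u|^4=E\big[|\xi_u|^2\operatorname{tr}\mathbf M_u+2\xi_u^T\mathbf M_u\xi_u\big],$$
so $E|\xi_u|^4\le(\sqrt m+2)^2E\|\mathbf M_u\|^2$. By (19), the variable $\mu=1+nE[|\xi_u|^4|Q]^{1/2}$ satisfies $E\mu^2=\tilde O(1)$.

For $|y|\le1$, (24) bounds the conditional mean of $1-\cos(y\cdot\Xi)$ by $O(n^{-1}+\tau_Q)$. Since $(1-\cos x)^2=\frac32-2\cos x+\frac12\cos2x$, it bounds the conditional mean of its square by $O(n^{-2}+\tau_Q)$. Averaged over the unit ball in $y$, these two functions dominate constant multiples of $\min\{|\Xi|^2,1\}$ and $\min\{|\Xi|^4,1\}$.

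By the symmetry of $B-B'$, we have $|\Xi|\ge|V-V'|/\sqrt n$ with probability at least $1/2$ given $(V,V',Q)$. Hence $\rho=\min\{|V-V'|^2/n,1\}$ satisfies
$$E[\rho|Q]=O(n^{-1}+\tau_Q),\qquad E[\rho^2|Q]=O(n^{-2}+\tau_Q).$$

Apply Lemma 3 to $\sqrt LV$ and $W_u$, given $T'$, with $t=2(m+1)\log n$. Its last term averages to $O(n^{-2})$. The expression $\min\{x^2,x,1\}$ is concave in the fourth moment of the score, so its overall mean is at most $E\min\{\rho^2\mu^2,\rho\mu,1\}$. Splitting at $\mu=n^{1/32}$ bounds this by a constant times
$$n^{1/16}(n^{-2}+E\tau_Q)+n^{-33/32}E\mu^2+(E\mu^2\,E\tau_Q^2)^{1/2}=\tilde O(n^{-33/32}). \tag{25}$$
Thus (22) and (23) give
$$R_1\le1.05Lj+o(\lambda)=(14/15+o(1))\theta,$$
which again contradicts (15).

For all large $n$, we conclude that
$$\max\{C_G,C_N\}\le\bar R-n^{-9/4}. \tag{26}$$
At $\theta=1.8\lambda$, (11) gives $C\ge\bar R-\tilde O(n^{-5/2})$. This proves Theorem 1. ∎

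### C. Proof of Theorem 2

Use the parameters for $r_1=1$. By (11), $R_1+2R_2\ge\bar R+\bar R_2-\tilde O(n^{-5/2})$ is achievable.

Suppose that one of the schemes defining $\mathcal G$ or $\mathcal H_N$ attains $\bar R+\bar R_2-n^{-9/4}$. Then (14) holds and $R_2\ge\bar R_2-n^{-9/4}$. The latter, with the covariance constraint and data processing, gives $ED_c\le\ell n^{-9/4}$.

Step 4 applies. To repeat Step 5, it suffices to prove (23) and, for $\ell\le N$, (24). We may allow (24) to fail on a set of $Q$ of probability $O(n^{-3/2})$, since this does not affect (25). Note that
$$v_a=(n+1)L,\qquad v_c=nL+\Delta+\tilde O(1/n).$$

*Proof of (23).* Use the coupling of Step 4 with $w=0$. Then $Y_c=W_1+B-\tilde Z$ and $E[B-\tilde Z|W_1,T']=\eta_1$. With all covariances conditional on $Q$,
$$L\boldsymbol\Sigma_Q=\operatorname{Cov}Y_a-\operatorname{Cov}Y_c+\Delta\mathbf I+\operatorname{Cov}B+\operatorname{Cov}(W_1,\eta_1)+\operatorname{Cov}(\eta_1,W_1).$$
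Multiply by $\mathbf J_Q$ and take expected traces.

- By (20) and (21), the first three terms contribute at most $(1+o(1))Lmj$.
- The fourth contributes at most $ms=o(Lmj)$.
- Since $\operatorname{Cov}W_1\preceq\operatorname{Cov}Y_a$, each of the last two contributes at most $\big(E\operatorname{tr}(\mathbf J_Q^2\operatorname{Cov}Y_a)\,E|\eta_1|^2\big)^{1/2}$. By (17), (20) and (21), this is $m\tilde O(n^{-3/2})$.

This proves (23) uniformly in $\ell$.

*Proof of (24).* Let $\varphi$ denote characteristic functions given $Q$, and let $|x|\le2/\sqrt{nL}$. Integration by parts gives
$$E[Be^{ix\cdot W_1}|Q]=i\Delta x\,\varphi_{W_1}(x)+E[\eta_1e^{ix\cdot W_1}|Q].$$
Expanding $e^{ix\cdot B}$ to first order, we obtain
$$\varphi_{W_1+B}(x)=(1-\Delta|x|^2)\varphi_{W_1}(x)+O\big(|x|\,E[|\eta_1|\,|Q]+|x|^2E[|B|^2|Q]\big).$$
Discard the event $E[|B|^2|Q]>\sqrt n$, which has probability $O(n^{-3/2})$. On its complement, the error term has mean square $\tilde O(n^{-5/2})$.

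The vector $W_1+B$ has the law of $Y_c+\sqrt\Delta Z$. Pinsker's inequality for $Y_c$ and $Y_a$ therefore gives
$$|\varphi_{W_1}(x)|=e^{-nL|x|^2/2}+O(\tau_Q),\qquad|\varphi_{Y_a}(x)|=e^{-(n+1)L|x|^2/2}+O(\tau_Q),$$
with $E\tau_Q^2=O(n^{-9/4})$. Both exponentials are bounded away from zero, and $\varphi_{Y_a}(x)=\varphi_{W_1}(x)\varphi_V(\sqrt Lx)$. Hence $|\varphi_V(y/\sqrt n)|^2=e^{-|y|^2/n}+O(\tau_Q)$ for $|y|\le2$. Since $f=0$, this is (24).

The contradiction in Step 5 now follows. ∎

### D. Proof of Theorem 3

Take (5) itself as the channel, with $f=g=0$, $\varepsilon=n^{-1/2}$, $S=n^4$ and $\theta=1.8\lambda$. The scheme of Step 3 satisfies (6), and the proof of (26) used only (6). This proves the per-antenna statement.

Lemma 2, applied to time-sharing between Gaussian inputs, shows that $\Omega$ is concave. Let $\sigma$ be a supergradient of $\Omega$ at $s$. Comparing with $\theta=1.9\lambda$ in (8) gives $\sigma\ge(1-o(1))/\Delta\ge1$. On the powers $S'$ and $s'$ of $A$ and $B$, impose only
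$$S'/v_a+\sigma s'\le S/v_a+\sigma s. \tag{27}$$
After rescaling the two transmit antennas, (27) is a total power constraint. The pair (11) remains achievable.

Put $y=(1+L+S')/v_a$. The bound (9) at powers $(S',s')$ satisfies
$$\bar R(S',s')\le\bar R+\big[y-1+\sigma(s'-s)\big]-(y-1-\log y),$$
and the bracket is nonpositive by (27).

Suppose a restricted scheme has sum rate above $\bar R-n^{-9/4}$. Then $y-1$ and $s'-s$ are $O(n^{-9/8})$. So $S'\in[n^4/2,2n^4]$, and $s'$ is given by (4) for some $\theta\in[1.7\lambda,1.9\lambda]$. At these powers, (26) bounds the sum rate by $\bar R(S',s')-n^{-9/4}\le\bar R-n^{-9/4}$, a contradiction. ∎

## IV. NUMERICAL EXAMPLES

*Example 1:* Let $\mathbf H_2=\mathbf I$ and $\mathbf F=\operatorname{diag}(0.3,a)$. Example 2 of [1] has $a=0.9$. If $|a|\le1$, treating interference as noise is sum-rate optimal for every $\mathbf H_1$ and all covariance constraints. If $|a|>1$, by however small a margin, Theorem 1 gives for each $N$ an $\mathbf H_1$ and constraints with $C>\max\{C_G,C_N\}$.

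*Example 2:* For the $3\times3$ matrices in Example 3 of [1], the first two diagonal entries of $\mathbf D$ are $-2.5$ and $3.5704$, so $\mathbf D$ is indefinite. The optimality of treating interference as noise reported there thus depends on the particular $\mathbf H_1$ and constraints. For other choices, every Gaussian HK scheme is strictly suboptimal.

## V. CONCLUSION

When the interfered receiver has at least two antennas, the aligned strong and aligned noisy conditions describe exactly the pairs $(\mathbf F,\mathbf H_2)$ for which Gaussian or bounded-length HK coding is sum-rate optimal for all direct links and covariance constraints. With one antenna at that receiver, every other pair still gives counterexamples for the capacity region.

The proved gaps are small: at least $\frac12n^{-9/4}$ nats, for a large $n$ that depends on $N$. We have not exhibited one channel on which all block lengths fail. The sum-rate question for $r_1=1$ and the capacity region of the weak scalar ZIC are not settled here.

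## REFERENCES

[1] X. Shang, B. Chen, G. Kramer, and H. V. Poor, "MIMO Z-interference channels: Capacity under strong and noisy interference," arXiv:0911.4530, 2009.

[2] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[3] H. Sato, "The capacity of the Gaussian interference channel under strong interference," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[4] I. Sason, "On achievable rate regions for the Gaussian interference channel," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[5] X. Shang and H. V. Poor, "Capacity region of vector Gaussian interference channels with generally strong interference," arXiv:1108.1136, 2011.

[6] X. Shang and H. V. Poor, "Noisy-interference sum-rate capacity for vector Gaussian interference channels," arXiv:1108.0870, 2011.

[7] C. Nair, L. Xia, and M. Yazdanpanah, "Sub-optimality of the Han–Kobayashi achievable region for interference channels," arXiv:1502.02589, 2015.

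[8] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[9] J. Liu, "Stability of the Gaussian stationary point in the Han–Kobayashi region for Z-interference channels," arXiv:2209.00163, 2022.

[10] R. Wydaeghe, "A counterexample to the conjectured optimality of Gaussian Han–Kobayashi coding," arXiv:2612.24778, 2026.

[11] H.-F. Chong, M. Motani, H. K. Garg, and H. El Gamal, "On the Han–Kobayashi region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[12] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[13] C. Villani, "A short proof of the 'concavity of entropy power'," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[14] T. Liu and S. Shamai, "A note on the secrecy capacity of the multiple-antenna wiretap channel," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

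[15] M. Ledoux, I. Nourdin, and G. Peccati, "Stein's method, logarithmic Sobolev and transport inequalities," *Geom. Funct. Anal.*, vol. 25, 2015.

[16] A. Khisti and G. W. Wornell, "Secure transmission with multiple antennas—Part II: The MIMOME wiretap channel," *IEEE Trans. Inf. Theory*, vol. 56, 2010.
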